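# Optimal Data-Dependent Bounds for Solving Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Cour and Shi bounded the quality of their spectral relaxation for MAP inference in terms of the number of labels $k$ and a parameter $p$ measuring how flat the energy is. For $p\ge 2/k$, their ratio exceeds the trivial ratio $p$ by at most $2/k^2$. We determine the best bound of this kind. A tilted semidefinite relaxation achieves
$$p+(1+o(1))\,\frac Lk\,G\!\left(\frac{pk}{L}\right),\qquad L=2\ln\min(k,1/p)\to\infty,$$
where $G$ is an explicit function with three branches. For $p\ge(\ln k)/k$, this multiplies the known gain over $p$ by a factor of order $\ln^2(1/p)/p$. We prove a matching Unique Games hardness result, including the leading constant. We also determine the optimal gain up to absolute constants for every $p$ and $k$.

## 1 Introduction

Finding the most probable labeling of a pairwise Markov Random Field (MRF) is NP-hard. When the graph and the nonnegative log-potentials are arbitrary, the best known guarantee is a fraction of order $(\log k)/k$ of the optimal energy [5]. Leordeanu and Hebert [2] and Cour and Shi [1] give guarantees that depend on the input. They use a parameter $p\in[0,1]$ that compares the average potential of wrong labels with that of correct labels. The strongest of these guarantees is the ratio $f(p,k)\ge p$ of [1, Proposition 5.1].

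A uniformly random labeling already has ratio $p$, so the question is how much an efficient algorithm can gain over $p$. In this paper we answer that question. We give the *order of the optimal gain for all $p$ and $k$*, and its *exact leading constant* as $p\to0$ and $k\to\infty$ at any relative rate.

The algorithm takes Gaussian thresholds from [5, 7]. From the analysis in [1] it takes the idea of tilting the uniform distribution toward a good solution. The gain can be far smaller than $p$, so the rounding cannot afford the constant-factor losses of [5]. We avoid them by giving each label a fluctuation of its own amplitude. The hardness proof starts from the reduction of Khot, Kindler, Mossel and O'Donnell [9]. That reduction suffices for $p$ up to about $4.38(\ln k)/k$. Past this point we need instances in which some labels take no part in the game.

Sections 2 and 3 fix notation and review earlier bounds. Section 4 presents the relaxation and the main theorem. Section 5 proves the guarantee, Section 6 summarizes the algorithm, and Section 7 tabulates the bound. The hardness proof is in the appendix.

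## 2 Problem formulation and preliminaries

### 2.1 IQP formulation

We use the setting of [1]. There are $n$ sites and $k\ge2$ labels. Let
$$\Omega_s=\Big\{x\in\mathbb R_{\ge0}^{nk}:\ \sum_a x_{ia}=1\ \ \forall i\Big\},\qquad \Omega_d=\Omega_s\cap\{0,1\}^{nk}.$$
The pairwise log-potentials $W$ and the unary ones $V$ are collected in a symmetric, entrywise nonnegative matrix $M=W+\mathrm{diag}(V)$. As in [1], we assume $2M_{iaib}\le M_{iaia}$ for $a\ne b$. The MAP problem is the Integer Quadratic Program (IQP)
$$\epsilon^*=\max_{x\in\Omega_d}x^{\mathsf T}Mx .$$

**Definitions** For an optimal $x^*$, let $\bar x=(\mathbf 1-x^*)/(k-1)$. The instance is *$p$-flat* if, for some optimal $x^*$,
$$x^{*\mathsf T}M\bar x\ge p\,\epsilon^*\quad\text{and}\quad \bar x^{\mathsf T}M\bar x\ge p\,\epsilon^*. \tag{1}$$
These are the two conditions on block averages in [1, Section 5].

Let $F(p,k)$ be the supremum of all $r$ such that some randomized polynomial-time algorithm returns, on every $p$-flat instance with $k$ labels, a labeling of expected energy at least $r\epsilon^*$. We write $A\asymp B$ when $A/B$ lies between two positive absolute constants, and $A\sim B$ when $A/B\to1$.

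### 2.2 From the simplex to discrete solutions

The following is a form of [1, Proposition 2.1].

**Proposition 2.1 (discretization)** *Given $y\in\Omega_s$, one can find in polynomial time $x\in\Omega_d$ with $x^{\mathsf T}Mx\ge y^{\mathsf T}My$.*

**Proof** Label the sites independently according to $y$. The terms joining different sites keep their value in expectation. Within site $i$, we have $\sum_{a,b}M_{iaib}y_{ia}y_{ib}\le\sum_aM_{iaia}y_{ia}$. Now fix the sites one at a time by conditional expectations. □

Let $u=\mathbf 1/k=x^*/k+(1-1/k)\bar x$. On a $p$-flat instance,
$$x^{*\mathsf T}Mu\ge p\,\epsilon^*,\qquad u^{\mathsf T}Mu\ge\Big(p+\frac{1-p}{k^2}\Big)\epsilon^*. \tag{2}$$
In particular, $F(p,k)\ge p+(1-p)/k^2$.

## 3 Previous work on multiplicative bounds

**Quadratic relaxations: CQP, L2QP and SQP** The convex relaxation CQP [3] has an additive guarantee. L2QP [2] has ratio $(1+(k-1)p^2)/k$. For the spectral relaxation SQP, Cour and Shi obtain
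$$f(p,k)=\max_q\frac{1+2qp(k-1)+q^2p(k-1)^2}{k\,(1+(k-1)q^2)} .$$
This bound passes to a discrete labeling when their relaxed solution is nonnegative.

**Linear and semidefinite relaxations** The case $p=0$ is weighted Max 2-CSP. Linear programming gives ratio $1/k$ [4]. Kindler, Kolla and Trevisan [5] obtain $\Omega((\log k)/k)$ from a semidefinite program (SDP). When each constraint rejects $t$ of the $k^2$ label pairs, Håstad [6] beats the ratio of a random labeling by $\Omega(t/(k^4\log k))$.

**Hardness** The Unique Games Conjecture (UGC) [8] implies that the order $(\log k)/k$ is optimal at $p=0$ [9, 5]. It also implies that a basic SDP is optimal for every fixed constraint language [11], a result that does not supply the value of the ratio. A proof of the UGC has recently been released [12]. We keep the UGC as an explicit hypothesis.

## 4 Tilted Semidefinite Relaxation (TSDP)

We use a unit vector $\xi_0$ and vectors $\xi_{ia}$. Write $X_{iajb}=\langle\xi_{ia},\xi_{jb}\rangle$ and $x_{ia}=\|\xi_{ia}\|^2$. The relaxation is
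$$\max\ \beta\,u^{\mathsf T}Mx+\hat h\,\langle M,X\rangle\quad\text{s.t.}\quad \sum_a\xi_{ia}=\xi_0,\quad X_{iaib}=0\ (a\ne b),\quad X_{iajb}\ge0. \tag{3}$$
The weights $\beta,\hat h\ge0$ are chosen below. The constraints are standard. They imply $x\in\Omega_s$ and $\sum_bX_{iajb}=x_{ia}$ for every $j$. The linear term is the tilt: it rewards labels that score well against a random neighbor.

### 4.1 How large a ratio is possible?

For $0\le g<1/2$, let $Z(g)=\ln\frac{(1-g)^2}{1-2g}$, which is increasing. The difference $Z(g)-2g^2/(1-g)$ vanishes at $0$ and tends to $+\infty$ at $1/2$. For $g>0$ its derivative has the sign of $-(2g^2-4g+1)$. It therefore has a unique root $v\in(0,1/2)$ and is positive on $(v,1/2)$. Evaluating it at $3/8$ and $0.38$ places $v$ between these numbers. Put
$$v\approx0.37715,\qquad z_*=Z(v)=\frac{2v^2}{1-v},\qquad \lambda_*=\frac1{z_*}\approx2.189,\qquad \kappa=\frac{1-v}{2v(1-2v)}\approx3.361 .$$
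Define the continuous function
$$G(\lambda)=\begin{cases}e-\lambda, & 0\le\lambda\le1,\\[2pt] \lambda\,(e^{1/\lambda}-1), & 1\le\lambda\le\lambda_*,\\[2pt] \kappa^2/(\lambda+2\kappa), & \lambda\ge\lambda_* .\end{cases}$$
Throughout the paper,
$$L=2\ln\min(k,1/p),\qquad \Lambda=L/k,\qquad \lambda=p/\Lambda .$$

**Theorem 4.1 (the optimal data-dependent bound)** *The lower bounds below are unconditional. The upper bounds assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(a) As $L\to\infty$, uniformly in $p$ and $k$,*
$$F(p,k)=p+(1+o(1))\,\Lambda\,G(\lambda).$$

*(b) For all $k\ge2$ and $0\le p<1$,*
$$F(p,k)-p\ \asymp\ \frac{(1-p)(1+L)^2}{k\,(pk+1+L)} .$$

**Proof** The lower bound in (a) is Proposition 5.2. The rest is in the appendix.

**Comparison with SQP** The number $kf(p,k)$ is at most the top eigenvalue $\mu$ of the $k\times k$ matrix $p\mathbf 1\mathbf 1^{\mathsf T}+(1-p)e_1e_1^{\mathsf T}$. We have $pk\le\mu\le pk+1$, and for $p>0$ the eigenvalue equation reads $\mu=pk+p(1-p)/(\mu-1+p)$. Hence $f\le p+1/k$ always, and $f\le p+2/k^2$ when $p\ge2/k$.

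For $p\ge(\ln k)/k$ and $p\to0$, our gain has order $\ln^2(1/p)/(pk^2)$. At $p=k^{-1/2}$, for example, the gain rises from at most $2k^{-2}$ to $(\kappa^2+o(1))\,k^{-3/2}\ln^2k$.

**Comparison with SDP rounding** The bound of [5] does not depend on $p$, and it falls below $p$ once $\lambda$ is a large constant. The gain in [6] is $O(1/k^2)$. By (a) at $p=0$, no bound that ignores $p$ can exceed $(e+o(1))\,2\ln k/k$. For every fixed $\lambda>1$ we have $\lambda+G(\lambda)>\max(\lambda,e)$. In that range our ratio beats both $f$ and every such bound by a constant factor. When $\lambda\to\infty$ the improvement is in the second-order term, and the theorem shows that the first-order term $p$ cannot be improved.

### 4.2 Choosing the weights

The three branches of $G$ come from a scalar inequality. The parameter $\gamma$ will be the amount by which the rounding moves from $u$ toward $x$.

**Proposition 4.2 (weights)** *For each $\lambda\ge0$ there are $\gamma\in(0,1/2]$ and $\alpha,\beta,h\ge0$ with*
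$$\alpha\le(1-\gamma)^2,\qquad\beta\le2\gamma(1-\gamma),\qquad h\le8\gamma,\qquad \gamma\asymp G(\lambda)\asymp\frac1{1+\lambda},$$
$$\lambda(\alpha+\beta)+h=\lambda+G(\lambda), \tag{4}$$
*such that $K(w)=(1-\gamma+\gamma w)^2$ satisfies*
$$K(w)\,e^{\zeta}\ge\alpha+\beta w+hw\zeta\qquad\text{for all }w,\zeta\ge0. \tag{5}$$

**Proof** *Case $\lambda\le\lambda_*$.* Let $z=\min(1,1/\lambda)\in[z_*,1]$, and set
$$\gamma=\max\big(Z^{-1}(z),\,z/2\big),\qquad \alpha=e^z(1-2\gamma),\qquad\beta=e^z(2\gamma-z),\qquad h=e^z .$$
Then $v\le\gamma\le1/2$, so $h\le8\gamma$. Equation (4) follows by substitution. The bound on $\alpha$ follows from $\gamma\ge Z^{-1}(z)$. If $\gamma=z/2$, then $\beta=0$. Otherwise $z=Z(\gamma)\ge2\gamma^2/(1-\gamma)$, which gives $\beta\le2\gamma(1-\gamma)$.

The bounds on $\alpha$ and $\beta$ prove (5) at $\zeta=0$. They therefore prove it for all $\zeta$ whenever $hw\le K(w)$.

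The set $I=\{w:hw\ge K(w)\}$ is a compact interval in $(0,\infty)$ containing $1$. For $w\in I$, the minimum over $\zeta$ of the left side of (5) minus the right side is $hwR(w)$, where
$$R(w)=\ln\frac{K(w)}w-(1-2\gamma)\Big(\frac1w-1\Big),\qquad R'(w)=\frac{(w-1)\big(\gamma w-(1-2\gamma)(1-\gamma)\big)}{w^2(1-\gamma+\gamma w)} .$$
Since $\gamma>3/8$, the second root of the numerator is below $1$. So $R$ is minimized over $I$ at $w=1$ or at the left endpoint. We have $R(1)=0$. At the endpoint $hw=K(w)$, a case already settled.

*Case $\lambda>\lambda_*$.* Set
$$\gamma=\frac{\kappa}{\lambda+2\kappa}<v,\qquad\alpha=(1-\gamma)^2,\qquad\beta=2\gamma(1-\gamma),\qquad h=2\kappa\gamma(1-\gamma).$$
The bounds and (4) follow by substitution. Divide (5) by $(1-\gamma)^2$ and put $w'=\gamma w/(1-\gamma)$. It becomes
$$(1+w')^2e^\zeta\ge1+2w'+2\kappa w'\zeta,$$
which does not involve $\gamma$. At $z=z_*$, the first case has exactly these weights with $\gamma=v$, so this inequality has already been proved. □

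## 5 Data-dependent lower bound

In this section $L$ exceeds a large absolute constant, and $\gamma,\alpha,\beta,h$ come from Proposition 4.2. Since $\gamma k\asymp\min(k,L/p)$,
$$\ln(\gamma k)=L/2+O(\ln L). \tag{6}$$
Let $\delta=L^5/(\gamma k)$, and let $\tau$ satisfy $\Pr[N(0,1)>\tau]=\delta$. By (6), $\tau^2\sim L$. We complete the definition of (3) by setting
$$\hat h=(1-L^{-1/2})\,h\tau^2/k\ \sim\ h\Lambda .$$

**The rounding** Given a feasible point of (3), let
$$t_{ia}=kx_{ia},\qquad s_{ia}=1-\gamma+\gamma t_{ia},\qquad r_{ia}=\begin{cases}\min\big(s_{ia},\,8\sqrt{\gamma t_{ia}}\big)&\text{if }\gamma t_{ia}\le L^2,\\0&\text{otherwise.}\end{cases}$$
Draw one standard Gaussian vector $g$ and put
$$\phi_{ia}=\delta^{-1}\,\mathbf 1\{\langle g,\xi_{ia}\rangle>\tau\|\xi_{ia}\|\}-1,\qquad Y_{ia}=s_{ia}+r_{ia}\phi_{ia},\qquad y_{ia}=\frac{Y_{ia}}{\sum_bY_{ib}}. \tag{7}$$
We take $\phi_{ia}=0$ if $\xi_{ia}=0$. If the last denominator vanishes, we take $y$ uniform at site $i$. Since $\phi_{ia}\ge-1$ and $r_{ia}\le s_{ia}$, we have $Y\ge0$ and $y\in\Omega_s$.

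**Proposition 5.1 (second moments of the rounding)** *Let $y_0=(u+x)/2$. For an absolute constant $C_0$, entrywise,*
$$\mathbb E\,yy^{\mathsf T}\ \ge\ \alpha\,uu^{\mathsf T}+\frac\beta2\,(ux^{\mathsf T}+xu^{\mathsf T})+\hat hX-\frac{C_0\gamma^2}{L}\,y_0y_0^{\mathsf T}.$$

**Proposition 5.2 (data-dependent lower bound)** *Solve (3), discretize both $y$ and $y_0$, and keep the better labeling. On a $p$-flat instance, its expected energy is at least $\big(p+(1-o(1))\Lambda G(\lambda)\big)\epsilon^*$.*

**Proof of proposition 5.1** Fix two indices $(i,a)$ and $(j,b)$, where $i=j$ is allowed, and abbreviate them to $a$ and $b$. Let $\rho_{ab}\in[0,1]$ be the cosine between their vectors, taken as $0$ if either vector is zero. Put
$$w=\sqrt{t_at_b},\qquad\zeta=\tau^2\rho_{ab},\qquad\Pi=\gamma^2(1+t_a)(1+t_b).$$
Note that $w\zeta=\tau^2kX_{ab}$.

*Step 1: Gaussian estimates.* We have $\mathbb E\phi_a=0$ and $\mathbb E\phi_a\phi_b=H(\rho_{ab})$. Here $\delta^2(1+H(\rho))$ is the probability that two $\rho$-correlated standard Gaussians both exceed $\tau$. The derivative of this probability in $\rho$ is the bivariate density at $(\tau,\tau)$. Using $\delta\le e^{-\tau^2/2}/(\tau\sqrt{2\pi})$, we get
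$$H'(\rho)=\frac{e^{-\tau^2/(1+\rho)}}{2\pi\delta^2\sqrt{1-\rho^2}}\ \ge\ \tau^2e^{\tau^2\rho/(1+\rho)} .$$
The formula shows that $H$ is convex on $[0,1]$. Also $H(0)=0$, $H(1)\le1/\delta$, and $\tau^2\rho/(1+\rho)\ge\min(\tau^2\rho,2)-4/\tau^2$. Therefore
$$e^{-4/\tau^2}\,\Psi(\tau^2\rho)\le H(\rho)\le\rho/\delta,\qquad\text{where }\ \Psi(\zeta)=\int_0^\zeta e^{\min(z,2)}dz\ \ge\zeta. \tag{8}$$

*Step 2: the cost of normalizing.* Let $\Delta_i=\frac1k\sum_cr_{ic}\phi_{ic}$, so that $\sum_cY_{ic}=k(1+\Delta_i)$. Let $D=\Delta_i+\Delta_j$. For $A,B>0$ we have $1/(AB)\ge3-A-B$, and so
$$k^2y_ay_b\ge Y_aY_b(1-D).$$
This also holds when a denominator in (7) vanishes, because then $Y_aY_b=0$. Write $H=H(\rho_{ab})$. As $\mathbb ED=0$,
$$k^2\,\mathbb Ey_ay_b\ge s_as_b+r_ar_bH-r_as_b\,\mathbb E\phi_aD-s_ar_b\,\mathbb E\phi_bD-r_ar_b\,\mathbb E\phi_a\phi_bD. \tag{9}$$

When $c$ ranges over the labels of any one site, the constraints of (3) give $\sum_c\sqrt{t_c}\,\rho_{ac}=\sqrt{t_a}$. By (8) and $r_c\le8\sqrt{\gamma t_c}$, it follows that $\mathbb E\phi_aD\le16\sqrt{\gamma t_a}/(k\delta)$. Since $k\delta=L^5/\gamma$,
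$$r_as_b\,\mathbb E\phi_aD\le128L^{-5}\gamma^2t_as_b\le128L^{-5}\,\Pi .$$
The same bound holds with $a$ and $b$ exchanged.

For the last term of (9), orthogonality makes the variables $\phi_{ic}$ at one site independent. Thus $L^3\Delta_i/\gamma$ is a sum of independent centered variables. Each is at most $8/L\le1$ in absolute value, because $r_{ic}\le8L$. Their variances sum to at most $64L$, because $\sum_cr_{ic}^2\le64\gamma k$. Hence $\mathbb Ee^{\pm L^3\Delta_i/\gamma}\le e^{64L}$, and by (6),
$$\mathbb E\big(|\Delta_i|/\gamma-1/L\big)_+\le2e^{64L-L^2}\le\delta^2/L .$$
We have $|\phi_a\phi_b|\le\delta^{-2}$ and $\mathbb E|\phi_a\phi_b|\le\mathbb E(\phi_a+2)(\phi_b+2)=H+4$. So
$$|\mathbb E\phi_a\phi_bD|\le2\gamma(H+5)/L.$$
Finally, $2\gamma\le1$ and $\gamma r_ar_b\le64\gamma^2w\le64\Pi$. Substituting these estimates in (9) and using (8) gives
$$k^2\,\mathbb Ey_ay_b\ge s_as_b+(1-L^{-1/2})\,r_ar_b\Psi(\zeta)-O(\Pi/L). \tag{10}$$

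*Step 3: the main term.* Let $T=s_as_b-\alpha-\beta(t_a+t_b)/2$. We have
$$s_as_b=K(w)+\gamma(1-\gamma)(t_a+t_b-2w).$$
Hence $s_as_b\ge K(w)$ and $T\ge K(w)-\alpha-\beta w\ge0$. We claim that
$$T+r_ar_b\Psi(\zeta)\ge hw\zeta-O(\Pi/L). \tag{11}$$
Up to exchanging $a$ and $b$, there are three cases.

* If $\gamma t_a>L^2$, then $X_{ab}\le x_b$ gives $hw\zeta\le8\gamma\tau^2t_b\le8\tau^2L^{-2}\Pi=O(\Pi/L)$.
* Suppose $\gamma t_a,\gamma t_b\le L^2$ and $r_a=8\sqrt{\gamma t_a}$. Since $s_b\ge\frac12+\gamma t_b$, we have $r_b\ge\sqrt{\gamma t_b}$. Thus $r_ar_b\Psi(\zeta)\ge8\gamma w\zeta\ge hw\zeta$.
* Suppose $r_a=s_a$ and $r_b=s_b$. For $\zeta\le2$ we have $\Psi(\zeta)=e^\zeta-1$, and (11) follows from (5). For $\zeta>2$, the left side of (11) has slope at least $e^2K(w)\ge2e^2\gamma w\ge hw$ in $\zeta$, so (11) persists.

Since $T\ge0$, inequalities (10) and (11) give
$$k^2\,\mathbb Ey_ay_b\ge\alpha+\beta\,\frac{t_a+t_b}2+(1-L^{-1/2})\,hw\zeta-O(\Pi/L).$$
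Dividing by $k^2$ proves the proposition. □

**Proof of proposition 5.2** Let $A$ be the expected energy returned. By Proposition 2.1, $A\ge\mathbb E\,y^{\mathsf T}My$ and $A\ge y_0^{\mathsf T}My_0$.

The point $\xi_{ia}=x^*_{ia}\xi_0$ is feasible, so by (2) the optimum of (3) is at least $(\beta p+\hat h)\epsilon^*$. Take the inner product of Proposition 5.1 with the nonnegative matrix $M$, and use (2) again:
$$(1+C_0\gamma^2/L)\,A\ \ge\ \big(p(\alpha+\beta)+\hat h\big)\epsilon^*. \tag{12}$$
By (4) and $h=O(G(\lambda))$, the right side is $\big(p+(1+o(1))\Lambda G(\lambda)\big)\epsilon^*$. Moreover,
$$\gamma^2\big(p+\Lambda G(\lambda)\big)=\Lambda\gamma^2\big(\lambda+G(\lambda)\big)=O(\Lambda G(\lambda)).$$
Dividing by $1+C_0\gamma^2/L$ therefore costs only $o(\Lambda G(\lambda))\,\epsilon^*$. □

## 6 Algorithm and analysis

### 6.1 Summary of the TSDP algorithm

1. Input: the matrix $M$ and a value $p$.
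2. If $L$ is below a fixed constant, discretize $u$ and stop.
3. Compute $\gamma,\beta,h$ from Proposition 4.2, then $\delta,\tau,\hat h$ from Section 5.
4. Solve (3), draw $y$ by (7), and form $y_0=(u+x)/2$.
5. Discretize $y$ and $y_0$, and output the better labeling.

### 6.2 When $p$ is unknown

Run the algorithm for every $p'\in\{0,1/k^2,2/k^2,\dots,1\}$ and keep the best output. Inequality (12) holds with the true $p$, whichever $p'$ was used to choose the weights. Since $\alpha+\beta\le1$, the gain $\hat h-p(1-\alpha-\beta)$ is nonincreasing in $p$. For the first grid point $p'\ge p$, the quantity $\Lambda G(\lambda)$ changes only by a factor $1+o(1)$. So Proposition 5.2 holds without knowledge of $p$.

### 6.3 Computational cost

Each run solves one SDP of order $nk+1$, so the time is polynomial in both the input size and $k$. As usual, we have described the computation in exact arithmetic. Since $\epsilon^*$ is at least the largest entry of $M$, polynomial precision makes the numerical error negligible compared with the gain.

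## 7 Numerical comparison

The table gives the limiting ratios as $k\to\infty$ with $\lambda$ fixed, in units of $2\ln k/k$. The entries come from the formulas above. Our results are asymptotic, and we make no claim about performance at small $k$.

| $\lambda$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| SQP bound $f(p,k)$ | 0.5 | 1 | 2 | 5 | 10 |
| TSDP bound, which is optimal | 2.718 | 2.718 | 3.297 | 5.964 | 10.675 |

For fixed $p\in(0,1)$, Theorem 4.1(b) gives the order of the gain. Its exact constant remains open.

## 8 Appendix

We keep the notation of Sections 2 and 4.1. Other symbols are local to the appendix.

### 8.1 A game with weighted soundness

The UGC states that for every $\eta'>0$ there is an $R$ for which the following is NP-hard: given a bipartite unique game with $R$ labels, distinguish value at least $1-\eta'$ (YES) from value at most $\eta'$ (NO).

For $g:\mathbb Z_m^R\to[0,1]$, let $\mathbb S_\rho(g)=\mathbb E\,g(x)g(x')$. Here $x$ is uniform, and each coordinate of $x'$ is independently copied from $x$ with probability $\rho$ and resampled otherwise. The form $\mathbb S_\rho$ is positive semidefinite, and
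$$\mathbb S_\rho(g)\le\rho\,\mathbb Eg^2+(1-\rho)(\mathbb Eg)^2.$$
The low-degree influences $\mathrm{Inf}_l^{\le d_0}(g)$ are convex in $g$, are at most $1$, and sum to at most $d_0$.

We use [10, Theorem 4.4] in its low-degree form, together with the Gaussian hypercontractive bound $\mu^{2/(1+\rho)}$ on the stability of a set of measure $\mu$. They give the following statement. *For $m\ge2$, $0<\rho<1$ and $\eta_1>0$, there are $d_0,\tau_0>0$, independent of $R$, such that*
$$\max_l\mathrm{Inf}_l^{\le d_0}(g)\le\tau_0\quad\Longrightarrow\quad\mathbb S_\rho(g)\le(\mathbb Eg)^{2/(1+\rho)}+\eta_1. \tag{13}$$

A *game* is a distribution on triples $(\sigma,\sigma',\pi)$, where $\sigma,\sigma'$ are nodes with a common marginal distribution and $\pi$ is a permutation of $\mathbb Z_m$. A *partial labeling* $q$ gives each node a vector $q_\sigma\in\mathbb R_{\ge0}^m$ of total mass $\theta_\sigma\le1$. Its value is
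$$Q(q)=\mathbb E\sum_aq_\sigma(a)\,q_{\sigma'}(\pi a).$$
The next proposition uses the reduction of [9]. We need its soundness relative to $\mathbb E\theta_\sigma^2$, a normalization similar to the one in [13].

**Proposition 8.1 (weighted soundness)** *Fix $m\ge2$, $0<\rho\le1/8$ and $\eta>0$. Let*
$$c=\rho+\frac{1-\rho}m,\qquad s=(1+9\rho)^2\,m^{-(1-\rho)/(1+\rho)}.$$
*For small enough $\eta'$, a polynomial-time reduction from the problem above produces a game with these properties:*

1. *Always, $Q(q)\le c\,\mathbb E\theta_\sigma^2$ for all $q$.*
2. *In the YES case, some ordinary labeling has value at least $c-\eta$.*
3. *In the NO case, $Q(q)\le s\,\mathbb E\theta_\sigma^2+\eta$ for all $q$.*

**Proof** Write $i$ for left vertices and $j$ for right vertices of the unique game. Let $\pi_{ij}$ map labels of $j$ to labels of $i$. Vertices and neighbors are drawn according to the edge distribution.

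The nodes are the pairs $(j,[x])$, where $[x]$ is the class of $x\in\mathbb Z_m^R$ modulo constant vectors. For a partial labeling $q$, put
$$q_j^a(x)=q_{(j,[x])}(a-x_1),\qquad g_i^a(x)=\mathbb E_{j\mid i}\,q_j^a(x\circ\pi_{ij}).$$
Adding a constant vector to $x$ shifts $a$, so $\mathbb Eq_j^a$ does not depend on $a$.

The game draws $i$, two independent neighbors $j,j'$, and a $\rho$-correlated pair $x,x'$. It pays $\sum_aq_j^a(x\circ\pi_{ij})\,q_{j'}^a(x'\circ\pi_{ij'})$, which has the required form with $\pi$ a cyclic shift. Thus
$$Q=\mathbb E_iQ_i,\qquad Q_i(q)=\sum_a\mathbb S_\rho(g_i^a),$$
and each $Q_i$ is a positive semidefinite form in $q$.

*Property 1.* By convexity, $Q\le\mathbb E_j\sum_a\mathbb S_\rho(q_j^a)$. Now use $\sum_a\mathbb E(q_j^a)^2\le\mathbb E[\theta^2\mid j]$ and $\sum_a(\mathbb Eq_j^a)^2=\mathbb E[\theta\mid j]^2/m$.

*Property 2.* Let $\ell$ be a labeling of the unique game with value at least $1-\eta'$. Give $(j,[x])$ the label $x_{\ell(j)}-x_1$. The resulting value is at least $(1-2\eta')c$.

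*Property 3.* By convexity we may keep the masses fixed and assume that each $q_\sigma$ is supported on one label. Then $q=\int_0^1q^t\,dt$, where $q^t_\sigma$ puts mass $\mathbf 1\{\theta_\sigma>t\}$ on that label. Let $\mu_i(t)=\Pr[\theta_\sigma>t\mid i]$. For the labeling $q^t$, every $g_i^a$ has mean $\mu_i(t)/m$.

Fix $t$. Call $i$ *exceptional* if some $g_i^a$ has a coordinate of low-degree influence above $\tau_0$, and label $i$ with that coordinate. For at least a $\tau_0/2$ fraction of its neighbors $j$, the corresponding coordinate has low-degree influence at least $\tau_0/2$ on $q_j^a$. Each $j$ has at most $2md_0/\tau_0$ such coordinates over all $a$, and we label $j$ with a random one. The unique game has value at most $\eta'$, so
$$\Pr[i\text{ exceptional}]\le4md_0\eta'/\tau_0^2.$$

Let $r=1/(1+\rho)$. By (13) and $Q_i\le1$, there are $e_i(t)\ge0$ with
$$Q_i(q^t)\le m^{1-2r}\mu_i(t)^{2r}+e_i(t),\qquad\mathbb E_ie_i(t)\le\eta_2:=m\eta_1+4md_0\eta'/\tau_0^2 .$$
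Since $\sqrt{Q_i}$ is a seminorm,
$$\sqrt{Q_i(q)}\le m^{1/2-r}\int_0^1\mu_i(t)^r\,dt+\int_0^1\sqrt{e_i(t)}\,dt .$$

Put $b_i^2=\mathbb E[\theta^2\mid i]$. Then $\int\mu_i\le b_i$. Also $\mu_i(t)\le\min(1,b_i^2/t^2)$, so $\int\mu_i^{3/4}\le3b_i$. For $0<\mu\le1$, the bound $r\ge7/8$ gives
$$\mu^r-\mu\le\rho\,\mu^r\ln(1/\mu)\le3\rho\,\mu^{3/4}.$$
Hence $\int\mu_i^r\le(1+9\rho)b_i$. Taking the $L^2$ norm over $i$ yields $\sqrt{Q(q)}\le\sqrt{s\,\mathbb E\theta^2}+\sqrt{\eta_2}$. It remains to choose $\eta_1$, and then $\eta'$, small enough. □

### 8.2 Flat MRFs with idle labels

A *block* has parameters $2\le m\le k$, $0<\rho\le1/8$, $\omega>0$ and $P_0,P_1\in[0,\omega)$. Start from the game of Proposition 8.1 and replace each node $\sigma$ by $J$ sites $(\sigma,l)$. The first $m$ labels are *active* and are identified with $\mathbb Z_m$. The other $k-m$ labels are *idle*.

Draw $(\sigma,\sigma',\pi)$ from the game, and draw $l\ne l'$ uniformly. The energy of the block is the expected sum of these payoffs:

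* $\omega/c$ if $(\sigma,l)$ and $(\sigma',l')$ have active labels that satisfy $\pi$;
* $P_0$ if $(\sigma,l)$ and $(\sigma,l')$ are both idle;
* $P_1$ if exactly one of $(\sigma,l)$ and $(\sigma,l')$ is idle.

This is a nonnegative pairwise MRF with no terms inside a site. Define
$$\vartheta=\frac mk,\qquad d=\frac{\omega}{cm},\qquad\nu=\frac{\omega s}c,\qquad\Phi_z(\theta)=P_0(1-\theta)^2+2P_1\theta(1-\theta)+z\theta^2,$$
$$B=P_1(1-\vartheta)+d\vartheta,\qquad C=\Phi_d(\vartheta),\qquad U=\max_{0\le\theta\le1}\Phi_\nu(\theta). \tag{14}$$

**Proposition 8.2 (hardness from blocks)** *Take finitely many blocks whose weights $\omega$ sum to $1$, and let $B,C,U$ be the sums of their quantities (14). If*
$$kB-1>p(k-1)\quad\text{and}\quad k^2C-2kB+1>p(k-1)^2, \tag{15}$$
*then $F(p,k)\le U$, assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

**Proof** Build all blocks from the same unique game and take their disjoint union. In this proof only, $o(1)$ refers to $\eta\to0$ and $J\to\infty$, with $k$ and the block parameters fixed.

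Given a labeling of a block, let $q_\sigma(a)$ be the fraction of copies of $\sigma$ that have active label $a$. The energy of the block is
$$(\omega/c)\,Q(q)+\mathbb E\,\Phi_0(\theta_\sigma)+O(1/J).$$
In the NO case, property 3 gives $\epsilon^*\le U+o(1)$.

In either case, property 1 bounds the energy of a block by
$$\mathbb E\,\Phi_\omega(\theta_\sigma)+o(1)\le\omega-\big(\omega-\max(P_0,P_1)\big)\,\mathbb E(1-\theta_\sigma^2)+o(1).$$
In the YES case, each block attains $\omega-o(1)$. So $\epsilon^*=1+o(1)$, and *every* optimal labeling $x^*$ has idle fraction $o(1)$ in every block.

An active label paired with a uniform label earns $d\vartheta$ from the first payoff and $P_1(1-\vartheta)$ from the others. Thus $x^{*\mathsf T}Mu=B+o(1)$. Similarly, $u^{\mathsf T}Mu=C$. Substituting $\bar x=(ku-x^*)/(k-1)$ in (1), we see that (15) makes the YES instances $p$-flat.

The inequalities are strict, so we may fix $\eta$ and $J$ and round all real parameters to rationals. An algorithm with ratio above $U$, stopped at its time bound and repeated a constant number of times, would then distinguish YES from NO. □

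### 8.3 Proof of the upper bound in theorem 4.1(a)

By passing to subsequences, it suffices to treat sequences $(p,k)$ with $L\to\infty$ and $\lambda\to\lambda_\infty\in[0,\infty]$.

**Case $\lambda_\infty\le\lambda_*$** Since $\lambda$ is bounded, $2\ln k\sim L$. Use one block with $m=k$, $\omega=1$ and $P_0=P_1=0$. Choose $\rho$ so that $c=1/(1+L\max(\lambda,1))$. Then $B=C=\max(p,\Lambda)+1/k$, which satisfies (15).

With $z=\min(1,1/\lambda)$, we have $\rho\sim c\sim z/L$ and $s\sim e^z/k$. Hence
$$U=s/c\sim\Lambda e^z/z\sim p+\Lambda G(\lambda).$$
Here $p=O(\Lambda G(\lambda))$, so $U=p+(1+o(1))\Lambda G(\lambda)$.

**Case $\lambda_\infty>\lambda_*$** Let $S=p+2\kappa\Lambda$ and $\gamma=\kappa\Lambda/S$. This is the $\gamma$ of Proposition 4.2, so (6) holds. Also $v-\gamma$ is bounded below by a positive constant. We have
$$p=(1-2\gamma)S,\qquad\Lambda G(\lambda)=\gamma^2S,\qquad S=O(Le^{-L/2}),\qquad\frac1k=\frac{\gamma S}{\kappa L},\qquad\frac1{k^2}=o(\gamma^2S).$$
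We use two blocks, both with $\rho=z_*/L$, and with
$$m_1=\Big\lfloor\frac{k\gamma(1-v)}{v(1-\gamma)}\Big\rfloor,\quad\omega_1=1-L^{-2},\qquad m_2=\Big\lceil\frac{m_1}L\Big\rceil,\quad\omega_2=L^{-2}.$$
By (6), each block has $2\ln m\sim L$. Hence each has $c\sim\rho$ and $sm\to e^{z_*}=(1-v)^2/(1-2v)$.

*The first block.* Set $P_0=P_1=\nu_1$, so that $\Phi_{\nu_1}$ is constant. With $A=(\nu_1-d_1)\vartheta_1$,
$$U_1=\nu_1,\qquad B_1=\nu_1-A,\qquad C_1=\nu_1-A\vartheta_1 .$$
Since $\kappa z_*=v/(1-2v)$,
$$\nu_1\vartheta_1\sim\frac{e^{z_*}\Lambda}{z_*}=\frac{(1-v)^2}{v}\,\gamma S,\qquad 1-\frac{d_1}{\nu_1}\to1-e^{-z_*}=\frac{v^2}{(1-v)^2}.$$
It follows that
$$\nu_1\sim(1-v)(1-\gamma)S,\qquad A\sim v\gamma S,\qquad A\vartheta_1\sim\frac{1-v}{1-\gamma}\,\gamma^2S. \tag{16}$$
In particular $\nu_1<\omega_1$, as a block requires.

*The second block.* Choose its $P_1$, and then its $P_0$, by solving the linear equations
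$$B_2=p+1/k-B_1,\qquad C_2=p+2/k^2-C_1 .$$
The totals $B=p+1/k$ and $C=p+2/k^2$ then satisfy (15), because $0<p<1$.

We check that these payoffs are allowed. Let $S'=(v-\gamma)S/(1-\gamma)$, which has the same order as $S$. We have $1-\vartheta_1\sim(v-\gamma)/(v(1-\gamma))$, so (16) gives
$$B_2\sim(1-\gamma)S',\qquad B_2-C_2\sim\gamma S',\qquad C_2\sim(1-2\gamma)S',\qquad2B_2-C_2\sim S'. \tag{17}$$
Moreover, $\vartheta_2=O(\gamma/L)$ and $d_2,\nu_2=O(1/m_1)=O(S/L)$. By (14), $P_1=B_2+o(S)$ and $P_0=C_2+o(S)$. Both are positive and smaller than $\omega_2$ for large $L$.

*Soundness.* In the second block, write $\theta=\vartheta_2+g(1-\vartheta_2)$ with $g$ real. Then
$$\Phi_{d_2}(\theta)=(1-g)^2C_2+2g(1-g)B_2+g^2d_2,\qquad\theta^2\le2g^2+2\vartheta_2^2 .$$
Therefore
$$\Phi_{\nu_2}(\theta)\le C_2+2g(B_2-C_2)-g^2(2B_2-C_2-d_2-2\nu_2)+2\nu_2\vartheta_2^2 .$$
Maximizing over $g$ and using (17) gives $U_2\le C_2+\gamma^2S'+o(\gamma^2S)$. Adding $U_1=C_1+A\vartheta_1$, we obtain
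$$U\le p+\gamma^2S\Big(\frac{1-v}{1-\gamma}+\frac{v-\gamma}{1-\gamma}+o(1)\Big)=p+(1+o(1))\,\Lambda G(\lambda).$$
Proposition 8.2 completes both cases. □

### 8.4 Proof of theorem 4.1(b)

By (a), there is a constant $k_0\ge2$ such that
$$F(p,k)-p\asymp\Lambda G(\lambda)\asymp\frac{L^2}{k(pk+L)}\qquad\text{whenever }\min(k,1/p)\ge k_0.$$
This is the claim in that range.

Outside that range, the claimed order is $(1-p)/k^2$, and the lower bound follows from (2). If $k<k_0$, the upper bound follows from $F\le1$. It remains to treat $k\ge k_0$ and $p>p_0:=1/k_0$.

Suppose an algorithm has ratio $r$ on $p$-flat instances, and take a $p_0$-flat instance with $n\ge2$. Its optimum lies between the largest entry of $M$ and $n^2$ times that entry. So for any fixed $\eta>0$, a geometric grid of polynomial size contains a number $E\in[\epsilon^*,(1+\eta)\epsilon^*]$.

Add the constant $E(p-p_0)/(1-p)$ to the potential of one pair of sites. The new instance is $p$-flat. Run the algorithm for every grid value and keep the labeling that is best for the original instance. Letting $\eta\to0$ gives
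$$F(p_0,k)\ge r-(1-r)\frac{p-p_0}{1-p}.$$
Rearranging and taking the supremum over $r$,
$$\frac{F(p,k)-p}{1-p}\le\frac{F(p_0,k)-p_0}{1-p_0}=O(1/k^2).\qquad\square$$
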